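# Capacity of Holographic Reduced Representations with and without a Denoising Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A holographic reduced representation (HRR) stores $m$ symbol-value pairs in one $d$-dimensional vector. Treating cross-talk as white Gaussian noise suggests that at most $d/2$ nats can be read back slot by slot, and this bound has recently been used to size HRR autoencoders. We study how far it can be exceeded when the value codebook is arbitrary. Our model has Gaussian symbols, independent uniformly chosen values of norm at most one, and Gaussian latent noise at signal-to-noise ratio (SNR) $\rho\ge1$. The codebook and the cleanup rule are shared by all slots and chosen independently of the symbols.

We prove that every cleanup rule with convex decision regions, including nearest-neighbor search after any affine map, retrieves $O(d(1+\varepsilon\log\rho))$ nats at per-slot error probability $\varepsilon\le1/4$. This order is attained as $d\to\infty$. We also find the exact high-SNR coefficient of $\log\rho$, apart from its jump points. It is a step function of $\varepsilon$ that vanishes as $\varepsilon\to0$. In contrast, for $\rho\ge3$ and large $d$, a denoising network with one hidden layer of width $2d$ retrieves at least $\frac{d}{4e}\log\frac\rho2$ nats with arbitrarily small error. As $\varepsilon\to0$, its high-SNR coefficient, $\frac14(1-1/m)^{m-1}$ per dimension, is optimal among all cleanup rules.

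## 1 Introduction

How much information can be retrieved from a superposition is one of the oldest questions about vector symbolic architectures. Plate's analysis of HRRs [2] led to a line of work on random codebooks, including a signal detection theory that predicts about half a bit per dimension [3] and rigorous dimension bounds [4, 5]. Decoding all slots jointly has reached 1.40 bits per dimension in experiments [6], and a sharp threshold is known for optimized linear memories with Gaussian embeddings [7]. Recently, Velasquez Olivera, Thomas, and Saad [1] proposed an autoencoder that unbinds each slot of an HRR latent, passes it through a small denoising network, and quantizes it to a learned codebook. Modeling unbinding as an additive white Gaussian noise (AWGN) channel, they bound the information in the latent by

$$
\min\Big(m\cdot\tfrac d2\log\big(1+\tfrac1m\big),\ m\log k\Big), \tag{1}
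$$

where $k$ is the codebook size. The first term is always below $d/2$.

The difficulty with a designed codebook is that it determines the cross-talk as well as the signal. Codewords that are sparse in frequency produce cross-talk that is far from Gaussian. In wireless networks, random frequency hopping exploits this effect to obtain rates that grow with the logarithm of the SNR [10], following the logic of the collision channel [11]. It is less clear whether a simple cleanup rule can do the same. Lapidoth [8] showed that nearest-neighbor decoding cannot benefit from non-Gaussian noise when the codebook is drawn from a Gaussian distribution. Converses for arbitrary codebooks, such as [9], concern a fixed memoryless channel, and so do not cover noise generated by the codebook itself. To our knowledge, no previous converse for nearest-neighbor HRR cleanup covers all codebooks.

In this paper, we show that the validity of a limit of order $d$ depends on the denoising network. We consider exact bundles with Gaussian symbols, independent uniform values, and latent SNR $\rho\ge1$. The codebook has norms at most one, and neither it nor the cleanup rule depends on the symbols. Our contributions are as follows.

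- We prove that convex cleanup with error $\varepsilon\le1/4$ requires $m\log k=O(d(1+\varepsilon\log\rho))$ for every codebook, and that this order is attained for large $d$. As $d\to\infty$ and then $\varepsilon\to0$, the rate is at most 14 nats per dimension, whatever the SNR.
- We determine the high-SNR slope of convex cleanup for every $m$ and every $\varepsilon<1/2$ outside a countable set. Plain nearest-neighbor search attains it.
- We construct a denoising network with the architecture used in [1] whose rate grows like $\log\rho$ at arbitrarily small error. For large $d$ it exceeds the first term of (1) once $\rho\ge460$. No cleanup rule has a larger slope as $\varepsilon\to0$.

## 2 Preliminaries of HRR retrieval

An HRR symbol is a vector $\mathbf s\sim\mathcal N(0,\mathbf I_d/d)$. *Binding*, written $\mathbf s\otimes\mathbf v$, is circular convolution, and *bundling* is addition. *Unbinding* is convolution with the index-reversed vector $\mathbf s^\dagger$. It returns the value bound to $\mathbf s$, distorted by self-noise and by cross-talk from the other pairs. *Cleanup* maps this retrieval to a codebook entry.

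Both convolutions act separately on each frequency. Consequently, two values interfere only at frequencies where both are nonzero. Appendix A gives the exact distribution of a retrieval, and we use no Gaussian approximation to it. All logarithms are natural.

## 3 Capacity of HRR cleanup

### 3.1 Retrieval model

Let $d\ge3$, $m\ge2$, and $\rho\ge1$. A codebook consists of $k\ge2$ vectors $\mathbf c_1,\dots,\mathbf c_k\in\mathbb R^d$ of norm at most one. Draw independent symbols $\mathbf s_1,\dots,\mathbf s_m$, independent uniform indices $J_1,\dots,J_m\in[k]$, and noise $\mathbf w\sim\mathcal N(0,\sigma^2\mathbf I_d)$ with $\sigma^2=m/(d\rho)$. The latent and the retrieval from the first slot are

$$
\mathbf z=\sum_{i=1}^m\mathbf s_i\otimes\mathbf c_{J_i}+\mathbf w,\qquad Y=\mathbf s_1^\dagger\otimes\mathbf z .
$$

For unit-norm codewords, $\rho$ is the SNR of the latent. As in the analysis of [1], probabilities include the randomness of the symbols.

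A *cleanup rule* is a family of disjoint Borel sets $K_1,\dots,K_k\subset\mathbb R^d$, fixed together with the codebook. Its *error* is $\Pr(Y\notin K_{J_1})$. By symmetry, every slot has the same error. We consider five classes of rules.

| Class | Cleanup rule |
|---|---|
| nn | nearest neighbor of $Y$ in the codebook, with ties broken by index |
| aff | nearest neighbor of an affine function of $Y$ |
| cvx | any rule in which every $K_j$ is convex |
| net | nearest neighbor of $h(Y)$, where $h$ has one hidden layer of at most $2d$ leaky ReLU units with biases |
| all | any rule |

Voronoi cells and their affine preimages are convex, so $\mathrm{nn}\subset\mathrm{aff}\subset\mathrm{cvx}$. The class net has the denoiser architecture of [1].

For a class $X$, let $k_X(d)$ be the largest codebook size for which error at most $\varepsilon$ is possible. Its capacity in nats per dimension is

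$$
C_X(m,\varepsilon,\rho)=\limsup_{d\to\infty}\frac{m\log k_X(d)}{d}.
$$

We write $\theta_m=(1-1/m)^{m-1}$, so that $1/e<\theta_m\le1/2$.

### 3.2 Capacity under convex cleanup

**Proposition 1.** *Let $m\ge2$, $\rho\ge1$, and $0<\varepsilon\le1/4$.*

*(a) There is an absolute constant $A_0$ such that, in every dimension $d\ge3$, every codebook with a convex cleanup rule of error at most $\varepsilon$ satisfies*

$$
m\log k\le A_0\,d\,(1+\varepsilon\log\rho).
$$

*(b) This order is attained: $C_{\rm aff}(m,\varepsilon,\rho)\ge(1+\varepsilon\log\rho)/13$.*

*(c) In the limit of reliable retrieval,*

$$
\frac{m}{2(m+1+m/\rho)}\le\lim_{\varepsilon\to0}C_{\rm nn}\le\lim_{\varepsilon\to0}C_{\rm cvx}\le14 .
$$

*Proof outline.* A convex cell that tolerates most patterns of cross-talk also tolerates their average. Averaging spreads sparse cross-talk into a noise floor. We use this floor to show that the same cells decode an auxiliary channel with $O(d)$ real outputs shared equally by the slots. On average, each output carries $O(1+\varepsilon\log\rho)$ nats. Appendix B.1 proves the upper bounds, and Appendix B.2 proves the lower bounds. ∎

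**Error–SNR tradeoff.** For reliable convex cleanup, (1) therefore has the right order even when the cross-talk is highly non-Gaussian. A cleaner latent improves the order of the rate only if the error probability is much larger than $1/\log\rho$.

### 3.3 The exact high-SNR slope

**Proposition 2.** *Let $b>m\ge2$ be integers, and suppose that*

$$
\Big(1-\frac1{b-1}\Big)^{m-1}<1-\varepsilon<\Big(1-\frac1b\Big)^{m-1}.
$$

*Then*

$$
\lim_{\rho\to\infty}\frac{C_{\rm nn}(m,\varepsilon,\rho)}{\log\rho}
=\lim_{\rho\to\infty}\frac{C_{\rm cvx}(m,\varepsilon,\rho)}{\log\rho}=\frac m{4b}.
$$

*Proof outline.* For the lower bound, we divide the spectrum into $b$ bands and place each codeword in one band. A slot succeeds when no other slot uses its band. For the upper bound, convexity forces each decodable codeword to reserve a set of frequencies and amplitude levels that must be almost free of cross-talk. At any larger slope, no $b$ reserved sets can be almost disjoint. A Turán-type argument then bounds the probability of success. Appendices B.2–B.4 give the full proof. ∎

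**Many slots.** These intervals cover $0<\varepsilon<1-\theta_m$, apart from their endpoints. As $m\to\infty$ at fixed $\varepsilon<1-1/e$, the slope tends to $\frac14\log\frac1{1-\varepsilon}$. At small error, a convex rule can thus use only about an $\varepsilon$ fraction of the spectrum for high-resolution values.

### 3.4 Capacity with a denoising network

**Proposition 3.** *For $m\ge2$, $0<\varepsilon<1$, and $\rho\ge3$,*

$$
C_{\rm net}(m,\varepsilon,\rho)\ge\frac{\theta_m}{4}\log\frac\rho2 .
$$

*This rate is approached along all large $d$, using codewords of unit norm and zero mean. Conversely,*

$$
\limsup_{\rho\to\infty}\frac{C_{\rm all}(m,\varepsilon,\rho)}{\log\rho}\le\frac{\theta_m}{4(1-\varepsilon)} .
$$

*Proof outline.* Each codeword occupies a $1/m$ fraction of the frequency groups and places a real pilot in each. Unbinding preserves the phase of the slot's own pilot, whereas the pilots of other slots arrive with random phases. The imaginary part of a pilot therefore detects a collision. Two hidden units per coordinate, and two per pilot, erase every collided group. Nearest-neighbor search then decodes from the remaining groups. Appendix B.5 gives the construction and the converse. ∎

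The factor $\theta_m$ is the familiar collision-channel throughput [11], and it appears for frequency hopping with a known hopping pattern in [10]. Here the pattern is itself unknown, the decoder is restricted to one hidden layer followed by quantization, and the converse covers every codebook.

**Relation to the Gaussian bound.** For $\rho\ge460>2e^{2e}$, the rate in Proposition 3 exceeds $1/2$. Fano's inequality gives $I(J_1;Y)\ge(1-\varepsilon)\log k-\log2$. For small $\varepsilon$ and large $d$, this exceeds the per-slot bound $\frac d2\log(1+1/m)$ behind (1), by a factor that grows without bound in $\rho$. The codebook regularizer of [1] does not exclude the example, because it vanishes on unit-norm, zero-mean codewords. The calculation in [1] applies to its AWGN model, but does not extend to the actual unbinding channel with a general codebook.

## 4 Discussion

In our model, the reliable capacity of HRR retrieval at high SNR is $\Theta(d)$ under convex cleanup and $\Theta(d\log\rho)$ after one hidden layer. No choice of codebook or affine denoiser closes this gap. The hidden layer matters because it can erase a different set of frequencies for each input, while a convex cell must tolerate the average of the collision patterns it accepts.

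The main question left open is the constant in Proposition 1(c). The lower bound tends to $1/2$ for many slots and high SNR, in agreement with (1), while our upper bound is 14. It would also be useful to know whether training finds pilot-like structure in the codebook.

## Appendix A. Distribution of a retrieval

From now on we use the real orthonormal Fourier basis. It splits $\mathbb R^d$ into $n=\lfloor(d-1)/2\rfloor$ *planes*, which we identify with $\mathbb C$, and one or two *lines*. We call planes and lines *blocks*.

Binding with $\mathbf s_i$ multiplies each block by the corresponding unnormalized Fourier coefficient of $\mathbf s_i$. Unbinding multiplies it by the conjugate. These coefficients are independent centered Gaussians with mean squared modulus one. They are circular complex on planes and real on lines.

For a coordinate $a$, let $p_a(\mathbf c)$ be the mean of the squared coordinates of $\mathbf c$ in the block containing $a$. Then $\sum_ap_a(\mathbf c)=\|\mathbf c\|^2$ and $c_a^2\le2p_a(\mathbf c)$. Given the indices, the contribution of $\mathbf w$ and slots $2,\dots,m$ to $\mathbf z$ is a centered Gaussian vector. Its coordinates are independent, with variances

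$$
R_a^2=\sigma^2+\sum_{i=2}^mp_a(\mathbf c_{J_i}).
$$

This vector is rotation invariant on each plane. Hence, jointly with the indices, $Y$ has the distribution

$$
Y_a=\Gamma_a\,c_{J_1,a}+\sqrt{\Gamma_a}\,R_a\,g_a. \tag{2}
$$

Here $g$ is a standard Gaussian vector, and $\Gamma_a$ is the squared modulus of the coefficient of $\mathbf s_1$ on the block of $a$. The gains $\Gamma_a$ are independent across blocks, exponential with mean one on planes, and $\chi_1^2$ on lines. The variables $J_1,\Gamma,R,g$ are mutually independent.

## Appendix B. Proofs of theoretical results

We write $\circ$ for the coordinatewise product, $h(\cdot)$ for differential entropy in B.1, and $H_2$ for binary entropy.

### B.1 Upper bounds in Proposition 1

Fix a convex rule of error at most $\varepsilon$, and parameters $p\ge1$, $r>0$, and $\gamma,\eta\in(0,1/4]$. Let $R_a^*$ be the nonincreasing rearrangement of $R_a$ on $(0,1)$, and define the trimmed mean

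$$
\tau_a=\int_\eta^1R_a^*(u)\,du\ \ge\ (1-\eta)\sigma .
$$

Every event $B$ of probability at least $1-\eta$ satisfies $\mathbb E[R_a1_B]\ge\tau_a$.

**Step 1: the cells tolerate a noise floor.** For an index $j$ and a value of $\Gamma$, consider the symmetric convex set

$$
L=L_{j,\Gamma}=\{u:\ \Gamma\circ\mathbf c_j+\sqrt\Gamma\circ u\in K_j\ \text{ and }\ \Gamma\circ\mathbf c_j-\sqrt\Gamma\circ u\in K_j\}.
$$

By (2) and the symmetry of $g$, we have $\Pr(R\circ g\notin L_{J_1,\Gamma})\le2\varepsilon$.

Call a value of $R$ *good* for $(j,\Gamma)$ if $\Pr_g(R\circ g\notin L)\le\gamma$. Call $(j,\Gamma)$ *typical* if $R$ is good for it with probability at least $1-\eta$. Two applications of Markov's inequality give

$$
\Pr(R\text{ is not good})\le\frac{2\varepsilon}{\gamma},\qquad
\Pr\big((J_1,\Gamma)\text{ is not typical}\big)\le\frac{2\varepsilon}{\gamma\eta}. \tag{3}
$$

Fix a typical pair. The set $L$ has positive volume, so its gauge $\|\cdot\|_L$ is a finite seminorm. Define

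$$
M(t)=\big(\mathbb E\|t\circ g\|_L^p\big)^{1/p},\qquad t\in\mathbb R^d .
$$

This is a seminorm invariant under sign changes of the coordinates. It is therefore nondecreasing in each $|t_a|$.

Define $t_\gamma$ by $\Pr(|g_1|>t_\gamma)=\gamma$, and note that $t_\gamma>1$. Suppose that $R$ is good. A linear functional bounded by one on $L$ then has standard deviation at most $1/t_\gamma$ on $R\circ g$. Thus $\|R\circ g\|_L$ is a $(1/t_\gamma)$-Lipschitz function of $g$, with median at most one.

Gaussian isoperimetry [12] states that a $\lambda$-Lipschitz function of $g$ exceeds its median by more than $\lambda u$ with probability at most $\Pr(g_1>u)$, for $u\ge0$. Hence

$$
M(R)\le A:=1+(\mathbb E|g_1|^p)^{1/p}/t_\gamma\qquad\text{for good }R.
$$

By monotonicity and Jensen's inequality,

$$
M(\tau)\le M\big(\mathbb E[R\,1_{\{R\text{ good}\}}]\big)\le A. \tag{4}
$$

**Step 2: a symmetric auxiliary channel.** Transferring a decoder to an auxiliary channel is a known strategy for mismatch converses [9]. Our channel is as follows. Put $r_a=\lceil r\Gamma_a\rceil$, take independent random signs $\xi_{i,a,t}$ and standard Gaussians $g_{a,t}$, and set

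$$
Z_{a,t}=\sum_{i=1}^m\xi_{i,a,t}\,c_{J_i,a}+\tau_ag_{a,t},\qquad 1\le t\le r_a.
$$

The receiver knows $(Z,\Gamma,\xi)$. It forms

$$
Y'_a=\frac{\Gamma_a}{r_a}\sum_{t=1}^{r_a}\xi_{1,a,t}Z_{a,t}=\Gamma_ac_{J_1,a}+\sqrt{\Gamma_a}\,U_a,
$$

which defines $U$, and applies the original cleanup rule to $Y'$. It is correct whenever $U\in L_{J_1,\Gamma}$.

Condition on the indices and on $\Gamma$. The products $\xi_{1,a,t}\xi_{i,a,t}$ for $i\ge2$ are independent signs, and the products $\xi_{1,a,t}g_{a,t}$ are standard Gaussians independent of them. Multiply each of these signs by $\sqrt{\pi/2}$ times the absolute value of a fresh standard Gaussian. The multipliers have mean one, so by Jensen's inequality this can only increase $\mathbb E\|U\|_L^p$.

The resulting vector has independent centered Gaussian coordinates with variances

$$
\frac{\Gamma_a}{r_a}\Big(\frac\pi2\sum_{i\ge2}c_{J_i,a}^2+\tau_a^2\Big)\le\frac{(\sqrt\pi R_a+\tau_a)^2}{r}.
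$$

If $(J_1,\Gamma)$ is typical and $R$ is good, (4) gives $(\mathbb E\|U\|_L^p)^{1/p}\le(1+\sqrt\pi)A/\sqrt r$. Since $\|U\|_L<1$ implies $U\in L$, Markov's inequality and (3) bound the receiver's error by

$$
e_*=\frac{2\varepsilon}{\gamma\eta}+\frac{2\varepsilon}{\gamma}+\Big(\frac{(1+\sqrt\pi)A}{\sqrt r}\Big)^p. \tag{5}
$$

**Step 3: information in the auxiliary channel.** The indices are independent and the channel is symmetric in the slots. Also, $\mathbb Er_a\le r+1$, and the law of each $Z_{a,t}$ does not depend on $\Gamma$. Therefore

$$
m\,I(J_1;Z\mid\Gamma,\xi)\le I(J_1,\dots,J_m;Z\mid\Gamma,\xi)\le(r+1)\sum_a\Delta_a,
$$

where $\Delta_a=h(Z_{a,1})-h(\tau_ag_1)\ge0$.

Let $R'_a$ be defined like $R_a$, omitting slot 2 instead of slot 1. Put $T_a=\sum_{i=1}^mc_{J_i,a}^2$. Then $\sqrt{T_a}\le\sqrt2(R_a+R'_a)$.

Using extra randomness to break ties, choose an event $B_a$ of probability $2\eta$, independent of the signs and Gaussians, that contains the upper $\eta$-tails of both $R_a$ and $R'_a$. Then

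$$
\mathbb E\big[|Z_{a,1}|1_{B_a^c}\big]\le\big(2\sqrt2+\sqrt{2/\pi}\big)\tau_a<3.63\,\tau_a .
$$

On $B_a^c$ use the maximum-entropy bound $h(X)\le\log(2e\,\mathbb E|X|)$. On $B_a$ use $h(X)\le\frac12\log(2\pi e\,\mathbb EX^2)$. Since $\log3.63+\frac12\log(2e/\pi)<1.57$, we obtain

$$
\Delta_a\le H_2(2\eta)+(1-2\eta)\Big(1.57+\log\frac1{1-2\eta}\Big)+\eta\log\Big(1+\frac{\mathbb ET_a}{2\eta\tau_a^2}\Big).
$$

Now $\tau_a^2\ge\sigma^2/2$ and $\sum_a\mathbb ET_a\le m=d\rho\sigma^2$. Concavity of the logarithm yields

$$
m\,I(J_1;Z\mid\Gamma,\xi)\le(r+1)\,d\,\Big[1.57+2H_2(2\eta)+\eta\log\Big(1+\frac\rho\eta\Big)\Big]. \tag{6}
$$

**Step 4: choosing the parameters.** By Fano's inequality, a decoder with error at most $1/4$ requires information at least

$$
\log k-H_2(1/4)-\tfrac14\log(k-1)\ge\tfrac16\log k\qquad(k\ge2).
$$

For part (a), first suppose that $\varepsilon\le1/512$. Take $p=1$, $\gamma=1/4$, $\eta=128\varepsilon$, and $r=48^2$. Then $A\le2$ and $e_*\le\frac1{16}+\frac1{64}+\frac18<\frac14$. The bracket in (6) is at most $4+128\varepsilon\log\rho$, so

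$$
m\log k\le6\cdot2305\,d\,(4+128\varepsilon\log\rho).
$$

If $1/512<\varepsilon\le1/4$, use the original channel instead:

$$
\tfrac m6\log k\le I(J_1,\dots,J_m;\mathbf z\mid\mathbf s_1,\dots,\mathbf s_m)\le\tfrac d2\log(1+\rho).
$$

This gives $m\log k\le3d(1+512\varepsilon\log\rho)$ and completes part (a).

For part (c), take $r=7.8>(1+\sqrt\pi)^2$ and $\gamma=\eta=\varepsilon^{1/3}$. At fixed $p$, we have $A\to1$ as $\varepsilon\to0$. Letting $\varepsilon\to0$ and then $p\to\infty$ therefore sends $e_*$ to zero. Fano's inequality gives

$$
(1-e_*)\log k\le I(J_1;Z\mid\Gamma,\xi)+\log2.
$$

With (6), this yields $\lim_{\varepsilon\to0}C_{\rm cvx}\le8.8\cdot1.57<14$. ∎

### B.2 Lower bounds in Propositions 1 and 2

All constructions use random unit-norm codebooks, so nearest-neighbor search maximizes the inner product. A bound on the average error implies the same bound for some fixed codebook. Limits are taken as $d\to\infty$ with the other parameters fixed.

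**Step 1: dense codewords.** Draw the codewords independently and uniformly from $\{\pm d^{-1/2}\}^d$. Then $R_a^2=\sigma^2+(m-1)/d$ is deterministic, so the competing codewords are independent of $Y$. By (2) and the law of large numbers,

$$
\langle\mathbf c_{J_1},Y\rangle\to1,\qquad\|Y\|^2\to m+1+m/\rho
$$

in probability. Given $Y$, Hoeffding's inequality bounds the probability that a competitor scores at least $t>0$ by $\exp(-dt^2/(2\|Y\|^2))$. A union bound shows that every rate below $m/(2(m+1+m/\rho))$ is achievable with vanishing error. This is the lower bound in Proposition 1(c), and it is at least $1/5$.

**Step 2: phase codes.** The remaining constructions use the following estimate.

**Lemma 1.** *Suppose that $S_\ell\to S>2$. Let $x\in\mathbb C^\ell$ have unit-modulus entries, and let*

$$
y_\omega=\Gamma_\omega x_\omega+\sqrt{\Gamma_\omega/S_\ell}\;\nu_\omega,
$$

*where the $\Gamma_\omega$ are exponential with mean one, the $\nu_\omega$ are standard complex Gaussians, and all are independent. Independently, draw at most $(S/2)^{\ell/2}$ competitors $x'$ with independent uniform phases. With probability tending to one, $\operatorname{Re}\langle x,y\rangle>\operatorname{Re}\langle x',y\rangle$ for every competitor.*

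*Proof.* By rotation, assume that $x_\omega=1$ for all $\omega$. Put

$$
\delta(x')=\sum_\omega\big(|y_\omega|-\operatorname{Re}(\overline{x'_\omega}y_\omega)\big).
$$

The inequality $|y|-\operatorname{Re}y\le|y-\Gamma|^2/(2\Gamma)$ gives $S_\ell\,\delta(x)\le\frac12\sum_\omega|\nu_\omega|^2=\ell/2+o(\ell)$ with probability tending to one.

For a uniform phase $\phi\in[-\pi,\pi]$, the bound $1-\cos\phi\ge2\phi^2/\pi^2$ gives $\mathbb Ee^{-t(1-\cos\phi)}\le\sqrt{\pi/(8t)}$. Hence

$$
\Pr\big(\delta(x')\le\delta(x)\mid y\big)\le e^{S_\ell\delta(x)}\prod_\omega\sqrt{\frac{\pi}{8S_\ell|y_\omega|}} .
$$

Averaging $\log|\cdot|$ over circles shows that $\mathbb E\log|y_\omega|\ge\mathbb E\log\Gamma_\omega=-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant. The variables $\log|y_\omega|$ are independent with uniformly bounded variances. With probability tending to one, the right side above is therefore at most

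$$
\big(\pi e^{1+\gamma_{\rm E}}/(8S)\big)^{\ell/2}e^{o(\ell)}.
$$

Since $\pi e^{1+\gamma_{\rm E}}/8<1.91<2$, a union bound finishes the proof. ∎

**Step 3: one band per codeword.** Fix an integer $b$ with $(1-1/b)^{m-1}>1-\varepsilon$. Put $n_0=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor n/b\rfloor-n_0$. Give each *address* $q\in[b]$ its own $n_0$ address planes and its own band of $\ell$ further planes. Let $\mathbf u_q$ equal $n_0^{-1/2}$ on its address planes and zero elsewhere.

For $0<\alpha\le1/\sqrt2$, a codeword with address $q$ is

$$
\mathbf c=\sqrt{1-\alpha^2}\,\mathbf u_q+\alpha\mathbf v,
$$

where $\mathbf v$ is supported on band $q$, with modulus $\ell^{-1/2}$ and independent uniform phases. Put $S=\alpha^2b\rho/m$ and assume that $S>2$. Draw $\lfloor(S/2)^{\ell/2}\rfloor$ codewords for each address.

Before cleanup, multiply all band planes by a constant $\kappa\in(0,1]$. The score of a codeword with address $q$ is then

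$$
\sqrt{1-\alpha^2}\,\langle\mathbf u_q,Y\rangle+\kappa\alpha\langle\mathbf v,Y\rangle .
$$

Given the indices, $\langle\mathbf u_q,Y\rangle$ has variance $O(\sigma^2+m/n_0)\to0$ by (2). The first term of the score thus tends to $1-\alpha^2\ge1/2$ for the true address and to zero for the others.

Also, $\mathbb E\|Y\|^2\le m+2+m/\rho\le3m$. Except with probability $75m\kappa^2\alpha^2$, every second term has absolute value at most $1/5$. Choose $\kappa\alpha$ so that

$$
75m\kappa^2\alpha^2<(1-1/b)^{m-1}-(1-\varepsilon).
$$

Apart from this failure probability and an $o(1)$ term, the winner has the true address.

With probability $(1-1/b)^{m-1}$, no other slot has that address. In this case Lemma 1 applies on the band, with $S_\ell=\alpha^2/(2\ell\sigma^2)\to S$. The total error is below $\varepsilon$ for large $d$, and the rate tends to

$$
\frac m{4b}\log\frac{\alpha^2b\rho}{2m}. \tag{7}
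$$

Taking $\kappa=1$ and $\alpha$ small, independently of $\rho$, proves the lower bound in Proposition 2 for plain nearest-neighbor search.

For Proposition 1(b), take $b=\lceil m/\varepsilon\rceil$, $\alpha^2=1/2$, and $\kappa$ small. Since $4m\le b\le2m/\varepsilon$, the rate (7) is at least $(\varepsilon/8)\log\rho$ for $\rho>1$. Together with Step 1,

$$
C_{\rm aff}\ge\max\Big(\frac15,\frac\varepsilon8\log\rho\Big)\ge\frac{1+\varepsilon\log\rho}{13}.\qquad∎
$$

### B.3 Footprints of codewords

For $\rho>1$, let $\Omega=[n]\times[0,\frac12\log\rho)$ be the set of pairs of a plane and a logarithmic amplitude level. Its total length is $N=\frac n2\log\rho$. Let $\mu$ be the uniform probability measure on $\Omega$. Define the *footprint* of codeword $j$ and the normalized rate by

$$
F_j=\{(\omega,t)\in\Omega:\ |c_{j,\omega}|>\sigma e^t\},\qquad x=\frac{\log k}{N}.
$$

Since $n\le d/2$,

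$$
\frac{m\log k}{d}\le\frac{mx}{4}\log\rho. \tag{8}
$$

Write $J=J_1$. Take $r$ retrievals $Y^{(1)},\dots,Y^{(r)}$ that are independent given $J$, with fresh symbols, noise, and other indices each time. Let $\bar Y$ be their average. Let $D$ be the union of the footprints of all $r(m-1)$ other indices, and put $V=\mu(F_J\setminus D)$.

**Lemma 2.** *Fix $m$, $r$, and $\gamma\in(0,1)$. There are $d_0,\rho_0$ such that, for $d\ge d_0$ and $\rho\ge\rho_0$, every codebook and every cleanup rule satisfy*

$$
\Pr\big(\bar Y\in K_J,\ V\le x-\gamma\big)\le3e^{-d}.
$$

*Proof.* We use the likelihood-ratio threshold argument of [13]. Let $W$ collect the other indices, and let $f$ be the density of $\bar Y$ given $(J,W)$. Let $Q$ be any positive density depending only on $W$. Since $J$ is uniform and independent of $W$, and the cells are disjoint,

$$
\Pr\big(\bar Y\in K_J,\ f(\bar Y)\le ke^{-d}Q(\bar Y)\big)\le e^{-d}. \tag{9}
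$$

Given $(J,W)$, the density $f$ factors over blocks, and we choose $Q$ to factor as well. On a block $\omega$, write $c=c_{J,\omega}$. Let $\bar R$ be the largest of the $r$ values of $R$ there, and put $u_\omega=\max(1,|c|/\bar R)$. Below, $C$ denotes absolute constants, and $\lambda=\gamma/3$.

On a plane, the retrieval with $R=\bar R$ has characteristic function

$$
\varphi(\zeta)=\big(1+\bar R^2|\zeta|^2/2-i\langle\zeta,c\rangle\big)^{-1}.
$$

Dropping the imaginary term gives $\int|\varphi|^2\le2\pi/\bar R^2$. For $c\ne0$, aligning the first axis with $c$ also gives

$$
\int|\varphi|^2\le\iint\frac{d\zeta_1\,d\zeta_2}{(1+\bar R^2\zeta_2^2/2)^2+|c|^2\zeta_1^2}=\frac{\sqrt2\,\pi^2}{|c|\bar R}.
$$

The characteristic function of $\bar Y_\omega$ has modulus at most $|\varphi(\zeta/r)|$. By Plancherel's theorem,

$$
\mathbb Ef_\omega(\bar Y_\omega)=\int f_\omega^2\le\frac{r^2}{\bar R^2u_\omega}.
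$$

Choose

$$
Q_\omega(y)=\frac{\lambda}{\pi\bar R^2}\big(1+|y|^2/\bar R^2\big)^{-1-\lambda}.
$$

Since $\mathbb E|\bar Y_\omega|^4\le C\bar R^4u_\omega^4$, we have $\mathbb E[1/Q_\omega(\bar Y_\omega)]\le C\bar R^2u_\omega^{2+2\lambda}/\lambda$. The product of the two expectations is at most $Cr^2u_\omega^{1+2\lambda}/\lambda$.

On a line, $|\varphi(\zeta)|^2\le(1+\bar R^2\zeta^2)^{-1}$, so $\int f_\omega^2\le r/\bar R$. Take $Q_\omega$ to be the Cauchy density of scale $\bar R$. The product of the two expectations is then at most $Cru_\omega^2\le Crd\rho$.

Apply Markov's inequality separately to $f(\bar Y)$ and $1/Q(\bar Y)$. Except with probability $2e^{-d}$,

$$
\log\frac{f(\bar Y)}{Q(\bar Y)}\le(1+2\lambda)\sum_{\omega=1}^n\log u_\omega+O_{r,\gamma}(d)+2\log(d\rho).
$$

On a plane, $\bar R$ is at least $\sigma$ and at least $1/\sqrt2$ times the modulus of every interfering codeword. Thus $\log u_\omega$ exceeds the length of $F_J\setminus D$ at $\omega$ by at most

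$$
\log\sqrt2+\log_+\frac{|c_{J,\omega}|}{\sigma\sqrt\rho}\le\log\sqrt2+\frac dm|c_{J,\omega}|^2 .
$$

Summing gives $\sum_\omega\log u_\omega\le NV+d$. Since $V\le1$ and $N=\frac n2\log\rho$, it follows for large $d$ and $\rho$ that

$$
\log\frac{f(\bar Y)}{Q(\bar Y)}\le N(V+\gamma)-d
$$

outside the exceptional event. If $V\le x-\gamma$, the right side is at most $\log k-d$, and (9) applies. ∎

### B.4 Upper bound in Proposition 2

Fix $\delta>0$ and suppose that $x\ge1/b+\delta$. We show that every convex rule has error greater than $\varepsilon$ when $d$ and $\rho$ are large. By (8), this proves the upper bound.

Choose $\gamma>0$ sufficiently small in terms of $m,b,\delta,\varepsilon$, and choose $r$ with $(1-\gamma)^r\le\gamma$.

**Step 1: active codewords.** Put

$$
\pi_j=\Pr(Y\in K_j\mid J=j),\qquad
\beta_j=\Pr(\bar Y\in K_j,\ V\le x-\gamma\mid J=j).
$$

Call $j$ *active* if $\pi_j\ge\gamma$ and $\beta_j\le\gamma^{r+1}$. By Lemma 2 and Markov's inequality, inactive indices contribute at most $\gamma+3e^{-d}\gamma^{-r-1}\le2\gamma$ to the success probability, for large $d$.

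**Step 2: each active codeword reserves a set.** Fix an active $j$, and condition on $J=j$ and on all $r$ retrievals lying in $K_j$. The retrievals remain independent. By convexity, $\bar Y\in K_j$, so the conditional probability of $V\le x-\gamma$ is at most $\beta_j/\pi_j^r\le\gamma$. In particular $x-\gamma<1$, and the conditional mean of $V$ is at least

$$
(1-\gamma)(x-\gamma)\ge x-2\gamma.
$$

Let $U_j\subset F_j$ consist of the points that, in a single retrieval conditioned on $J=j$ and on success, are covered by another slot's footprint with probability at most $\gamma$. A point of $F_j\setminus U_j$ escapes coverage in all $r$ retrievals with probability at most $(1-\gamma)^r\le\gamma$. Therefore

$$
\mu(U_j)\ge x-3\gamma. \tag{10}
$$

**Step 3: overlapping reservations cause errors.** Say that active indices $j,j'$ *clash* if $\mu(U_j\cap U_{j'})>\sqrt\gamma$. By (10), every active index clashes with itself. No $b$ active indices are pairwise non-clashing, since that would give

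$$
1\ge b(x-3\gamma)-\binom b2\sqrt\gamma>1 .
$$

Let $q_j$ be the fraction of all $k$ indices that clash with $j$. Given success on $j$, the expected measure of the covered part of $U_j$ is at most $\gamma$. If another slot holds a clashing index, this measure exceeds $\sqrt\gamma$. Markov's inequality gives

$$
\pi_j\le(1-q_j)^{m-1}+\sqrt\gamma. \tag{11}
$$

**Step 4: counting.** We use the greedy partition behind Erdős's proof of Turán's theorem [14]. Among the remaining active indices, choose one with the fewest remaining clashing partners. Remove these partners, including the index itself, as one class, and repeat.

The chosen indices do not clash, so there are at most $b-1$ classes. Let $p_1,\dots,p_{b-1}$ be their sizes divided by $k$, padded with zeros. By the minimal choice, each $j$ in class $l$ has $q_j\ge p_l$. Step 1 and (11) bound the success probability by

$$
\sum_{l=1}^{b-1}\psi(p_l)+\sqrt\gamma+2\gamma,\qquad\psi(p)=p(1-p)^{m-1}.
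$$

The function $\psi(\min(p,1/m))$ is concave, nondecreasing, and at least $\psi(p)$. Since $\sum_lp_l\le1$ and $b-1\ge m$, the sum is at most

$$
(b-1)\,\psi\Big(\frac1{b-1}\Big)=\Big(1-\frac1{b-1}\Big)^{m-1}.
$$

For small $\gamma$, the success probability is therefore below $1-\varepsilon$. ∎

### B.5 Proof of Proposition 3

**Step 1: the codebook.** Let $B=\lceil m^2/\varepsilon\rceil$ and $G=m^B$. Form $G$ disjoint groups of planes, indexed by $f\in[m]^B$. Each group has one *pilot* plane and $\ell_0=\lfloor n/G\rfloor-1$ *payload* planes. An address $q\in[B]$ *occupies* the $G/m$ groups with $f_q=1$.

A codeword with address $q$ vanishes outside the groups that $q$ occupies. On their pilot planes it equals the real number $P=d^{-1/4}$. On their payload planes it has independent uniform phases and modulus $\alpha$, where

$$
(G/m)(P^2+\ell_0\alpha^2)=1.
$$

Every codeword has unit norm, and it has zero mean because it vanishes at frequency zero. Moreover, $\alpha^2\sim m/n$, so $\alpha^2/(2\sigma^2)\to\rho$.

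Put $\ell=(G/m)\theta_m\ell_0$, which is an integer because $B\ge m$. Draw $\lfloor(\rho/2)^{\ell/2}\rfloor$ codewords for each address. The rate tends to $\frac{\theta_m}4\log\frac\rho2$.

**Step 2: the network.** Let $T=d^{-1/3}$ and $\operatorname{clip}(t)=\max(-T,\min(t,T))$. Write $y_f$ for the imaginary coordinate of the pilot plane of group $f$. For each real payload coordinate $a$ of that group, define

$$
h_a(y)=\operatorname{clip}(y_a+y_f)-\operatorname{clip}(y_f).
$$

Set all other outputs to zero. For a leaky ReLU $\phi(t)=\max(t,\lambda t)$ with $0\le\lambda<1$,

$$
\phi(t+T)-\phi(t-T)=(1-\lambda)\operatorname{clip}(t)+(1+\lambda)T.
$$

Thus $h$ uses $2(2\ell_0G+G)\le2d$ hidden units. The change to and from Fourier coordinates is absorbed into the weights.

**Step 3: the network erases collisions.** On payload planes, both $\alpha$ and $R_a$ are $O(d^{-1/2})$. By (2), with probability tending to one, all payload coordinates of $Y$ are $O(d^{-1/2}\log d)$, and hence at most $T/2$ in absolute value.

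The slot's own pilot is real, so $Y_f=\sqrt\Gamma Rg_f$, with $\Gamma$ and $R$ taken on the pilot plane. If no other slot occupies group $f$, then $R=\sigma=O(d^{-1/2})$. Otherwise, $R\ge P/\sqrt2$. The number of groups is fixed. With probability tending to one, therefore, $|Y_f|\le T/2$ for every group of the first kind and $|Y_f|\ge2T$ for every group of the second kind.

In the first case neither clip saturates, and $h_a(Y)=Y_a$. In the second case both saturate at the same value, and $h_a(Y)=0$. Exactly the groups occupied by no other slot survive.

**Step 4: nearest-neighbor search succeeds.** The $m$ addresses are distinct with probability at least $1-m^2/(2B)\ge1-\varepsilon/2$. Condition on distinct addresses, and divide all scores by $\alpha^2$.

The true address has exactly $\ell$ surviving payload planes. On them, $Y/\alpha$ has the law in Lemma 1, with $S_\ell\to\rho$. The true codeword therefore scores $\ell(1+o(1))$ and beats all competitors with the same address, with probability tending to one.

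An address held by another slot has no surviving planes, so its codewords score zero.

An address held by no slot has $\ell$ surviving payload planes, of which exactly $\ell/m$ carry the true signal. Each of its codewords scores at most the sum of $|Y_\omega|/\alpha$ over these planes. The noise term on one plane has mean modulus $\pi/(4\sqrt{S_\ell})$. By the triangle inequality and the law of large numbers, the sum is at most

$$
\ell\Big(\frac1m+\frac{\pi}{4\sqrt\rho}+o(1)\Big)<0.96\,\ell
$$

with probability tending to one, since $m\ge2$ and $\rho\ge3$. There are only $B$ addresses, so this holds for all of them simultaneously. The total error is at most $\varepsilon/2+o(1)$, which proves the lower bound.

**Step 5: the converse.** Apply Lemma 2 with $r=1$. Let $\pi(\omega,t)$ be the fraction of footprints containing $(\omega,t)$. Independence of the indices gives

$$
\mathbb EV=\int\pi(1-\pi)^{m-1}\,d\mu\le\frac{\theta_m}{m}.
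$$

For any rule of error at most $\varepsilon$, either $x\le\gamma$, or Lemma 2 and Markov's inequality give

$$
1-\varepsilon\le3e^{-d}+\frac{\theta_m}{m(x-\gamma)} .
$$

Combine this with (8), and let $d\to\infty$, then $\rho\to\infty$, and finally $\gamma\to0$. ∎

## Appendix C. Limitations

**Dependence on the symbols.** The upper bounds require the codebook and cleanup rule to be independent of the symbols, and the latent to be an exact bundle plus noise. A model trained against one frozen set of symbols, or an encoder that compensates for cross-talk, is not covered. Neither is joint decoding of all slots as in [6].

**Asymptotic regime.** Proposition 1(a) holds in every dimension, but its constant is large. The other results take $d\to\infty$ first, and the exact slopes then take $\rho\to\infty$. The constructions use exponentially large codebooks, and the one in Proposition 3 needs a very large dimension. They do not predict performance at the sizes used in [1].

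**Scope.** Our results concern retrievable information. They make no claim about disentanglement quality or about which codebooks and networks training will find.
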